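\documentclass[preprint,12pt]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}

\begin{document}

\begin{frontmatter}

\title{Non-uniform detectability and observability on linearly growing windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Huerta and Monz\'on recently gave conditions under which non-uniform exponential detectability implies non-uniform complete observability. We show that no system satisfies those conditions. We then prove the implication for arbitrary gains and output matrices under the single, sharp condition $\alpha+\beta>\mu$, where $\alpha$ and $\mu$ are the rate and the non-uniformity in a backward estimate for the plant, and $\beta$ is the decay rate of the estimation error. For plants with non-uniform bounded growth we obtain an equivalence: such a gain exists if and only if a quantitative observability estimate holds on windows $[t,t+b_0+b|t|]$, and then every decay rate can be achieved. The infimum of the slopes $b$ equals the limit, as $\beta\to\infty$, of the best ratio between the non-uniformity of the error and $\beta$. The equivalence comes from a detectability criterion valid for every plant with non-uniform bounded growth. It has a counterpart for stabilizability when the input matrix and the feedback are exponentially bounded.
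\end{abstract}

\end{frontmatter}

\section{Introduction}

A linear control system is observable when its output determines its state, and controllable when its input can bring every state to the origin. For time-varying systems, Kalman \cite{Kalman} expressed both properties through Gramian matrices and singled out their uniform versions, in which the length of the time window and the bounds on the Gramian are independent of the initial time. Huerta, Monz\'on and Robledo \cite{HM1,HMR} have proposed non-uniform versions, suited to systems whose estimates deteriorate exponentially with the initial time.

Detectability asks only for an observer whose error decays. In the uniform theory, with bounded coefficients and gains, it forces uniform complete observability in two situations: when every decay rate can be achieved, which is the dual form of a theorem of Ikeda, Maeda and Kodama \cite[Theorem 3]{IMK}, and when the plant is anti-stable, as shown by Tranninger, Seeber, Steinberger and Horn \cite[Proposition 9]{TSSH}. In the non-uniform theory, the passage from observability to detectability is studied in \cite{HM1}. The opposite passage is the main theorem of Huerta and Monz\'on \cite[Theorem 9]{HM2}, which is the closest predecessor of this work. Besides backward stability of the plant, it assumes non-uniform bounded growth, an exponential bound on the output matrix, and sufficiently fast exponential decay of the observer gain.

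Stabilizability is the dual property. If the dependence on the initial time is left unrestricted, arbitrarily fast stabilization corresponds to complete controllability \cite{AIW,IMK}. Stabilization with a single rate has been characterized by finite cost conditions for bounded coefficients \cite{AIW}, and by weak observability inequalities for time-invariant and periodic systems \cite{TWX,Xu}. For exponential dependence on the initial time, sufficient conditions are given in \cite{HMR}, and we know of no earlier condition that is both necessary and sufficient.

In this work we remove from \cite[Theorem 9]{HM2} the bounded growth hypothesis and all bounds on the gain and on the output matrix, and we replace backward stability by a weaker, sharp inequality between exponents (Theorem \ref{T:reciprocal}). Some change is unavoidable, since the original hypotheses contradict each other (Proposition \ref{P:trace}). Under non-uniform bounded growth we identify the observability property that is equivalent to detectability with a large enough rate, and we give an exact formula for the growth of the observation windows (Theorem \ref{T:equiv}). Under the same growth hypothesis we also characterize detectability with no stability assumption on the plant (Theorem \ref{T:criterion}).

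\subsection{Structure of the article and notations}

Section 2 recalls the definitions and the theorem to be improved. Section 3 examines that theorem and introduces observability on linear windows. Section 4 constructs observer gains and proves the detectability criterion. Section 5 contains the main results and shows that they are sharp. Section 6 treats controllability and stabilizability. No result of \cite{HM1,HM2,HMR} is used in the proofs.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm and $\Var\xi$ for the total variation of a function $\xi$ on its interval of definition. For symmetric matrices, $R\le S$ means that $S-R$ is positive semidefinite. The letter $c$ denotes positive constants that are independent of the time variables and may change from line to line. A function $X$ on $\mathbb{R}$ is \emph{exponentially bounded} if $\|X(t)\|\le ce^{\ell|t|}$ almost everywhere, for some $\ell\ge0$.

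\section{Preliminaries}

Consider the system
\begin{equation}\label{sys}
\dot x(t)=A(t)x(t)+B(t)u(t),\qquad y(t)=C(t)x(t),\qquad t\in\mathbb{R},
\end{equation}
with $x\in\mathbb{R}^n$, $u\in\mathbb{R}^p$ and $y\in\mathbb{R}^m$. Throughout, $A$ is locally integrable, while $B$, $C$ and all gains and feedbacks are locally square integrable. The \emph{plant} is $\dot x=A(t)x$, with transition matrix $\Phi_A(t,s)$. The observability Gramians are
\begin{align*}
M(t,t_f)&=\int_t^{t_f}\Phi_A^T(r,t)C^T(r)C(r)\Phi_A(r,t)\,dr,\\
N(t,t_f)&=\Phi_A^T(t,t_f)M(t,t_f)\Phi_A(t,t_f).
\end{align*}
The following notions are those of \cite{HM1,HM2}.

\begin{definition}\label{D:NUCO}
The system \eqref{sys} is completely observable \textnormal{(CO)} if for each $t$ there is $t_f>t$ with $M(t,t_f)>0$. It is non-uniformly completely observable \textnormal{(NUCO)} if there are numbers $\nu_i,\bar\nu_i\ge0$ and functions $\vartheta_i,\varrho_i\colon[0,\infty)\to(0,\infty)$, $i=0,1$, with the following property: for each $t$ there is $\sigma_0(t)>0$ such that, for all $\sigma\ge\sigma_0(t)$,
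\begin{align*}
e^{-2\nu_0|t|}\vartheta_0(\sigma)I&\le M(t,t+\sigma)\le e^{2\nu_1|t|}\vartheta_1(\sigma)I,\\
e^{-2\bar\nu_0|t|}\varrho_0(\sigma)I&\le N(t,t+\sigma)\le e^{2\bar\nu_1|t|}\varrho_1(\sigma)I.
\end{align*}
\end{definition}

\begin{definition}
The plant has non-uniform bounded growth if, for some $K_0\ge1$ and $a,\varepsilon\ge0$,
\begin{equation}\label{BG}
\|\Phi_A(t,s)\|\le K_0e^{a|t-s|+\varepsilon|s|}\qquad(t,s\in\mathbb{R}).
\end{equation}
\end{definition}

We will also use the \emph{backward estimate}
\begin{equation}\label{BW}
\|\Phi_A(s,t)\|\le Ke^{-\alpha(t-s)+\mu|t|}\qquad(s\le t),
\end{equation}
with $K\ge1$, $\mu\ge0$ and $\alpha\in\mathbb{R}$. For $\alpha>0$ it says that the plant is non-uniformly exponentially stable (NUES) backward. We allow $\alpha\le0$, so every plant satisfying \eqref{BG} satisfies \eqref{BW} with $\alpha=-a$ and $\mu=\varepsilon$.

A \emph{gain} is an $n\times m$ matrix function $L$. The error of the corresponding observer solves
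\begin{equation}\label{err}
\dot z=E(t)z,\qquad E=A-LC.
\end{equation}

\begin{definition}
Let $\beta>0$ and $\delta\ge0$. A gain has exponents $(\beta,\delta)$ if, for some $K_e\ge1$,
\begin{equation}\label{FW}
\|\Phi_E(t,s)\|\le K_ee^{-\beta(t-s)+\delta|s|}\qquad(s\le t).
\end{equation}
We then say that it has decay rate $\beta$. The system \eqref{sys} is non-uniformly exponentially detectable \textnormal{(NUED)} if some gain has a positive decay rate.
\end{definition}

In this notation, \cite[Theorem 9]{HM2} states that \eqref{sys} is NUCO if \eqref{BG}, \eqref{BW} and \eqref{FW} hold together with
\begin{equation}\label{old}
\begin{gathered}
\alpha>\mu,\qquad \|C(t)\|\le\mathcal{C}e^{\gamma|t|},\qquad\|L(t)\|\le\mathcal{L}e^{-\ell|t|},\\
\ell>\max\{\alpha+\mu,\ \gamma+\varepsilon\}.
\end{gathered}
\end{equation}

\section{Non-uniform framework for observability on linear windows}

We begin with two observations. The first concerns the hypotheses \eqref{old}.

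\begin{proposition}\label{P:trace}
If \eqref{BW} and \eqref{FW} hold, then for all $t\ge0$
\[
\int_0^t\tr\big(L(r)C(r)\big)\,dr\ge n\big[(\alpha+\beta-\mu)t-\ln(KK_e)\big].
\]
In particular, no system satisfies \eqref{BW}, \eqref{FW} and \eqref{old}.
\end{proposition}

\begin{proof}
By Liouville's formula,
\[
\exp\Big(-\int_0^t\tr(LC)\,dr\Big)=\det\big(\Phi_A(0,t)\Phi_E(t,0)\big)\le\big(KK_ee^{-(\alpha+\beta-\mu)t}\big)^n.
\]
This is the stated inequality. Under \eqref{old} its right side tends to $+\infty$, whereas $LC$ is integrable because $\ell>\gamma$.
\end{proof}

The second observation concerns the conclusion. The class NUCO is described in \cite{HM1,HM2} as strictly smaller than the class CO. However, Definition \ref{D:NUCO} places no restriction on $\sigma_0$, $\vartheta_i$ or $\varrho_i$, and this makes the two classes equal.

\begin{proposition}\label{P:CO}
The system \eqref{sys} is \textnormal{NUCO} if and only if it is \textnormal{CO}.
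\end{proposition}

\begin{proof}
Clearly NUCO implies CO. Assume CO. For each integer $k\ge1$ choose $t_k>k$ with $M(k,t_k)>0$, and choose an increasing sequence $s_k\ge k+t_k$. If $|t|\le k$ and $\sigma\ge s_k$, then $[t,t+\sigma]\supset[k,t_k]$, so $M(t,t+\sigma)$ and $N(t,t+\sigma)$ are positive definite.

For $\sigma\in[s_k,s_{k+1})$, let $\vartheta_0(\sigma)=\varrho_0(\sigma)$ be the minimum, and $\vartheta_1(\sigma)=\varrho_1(\sigma)$ the maximum, of the eigenvalues of these two matrices over $|t|\le k$. These numbers are positive and finite by continuity. For $\sigma<s_1$ give the four functions the value $1$. Definition \ref{D:NUCO} then holds with $\nu_i=\bar\nu_i=0$ and $\sigma_0(t)=s_k$, for any $k\ge|t|$.
\end{proof}

A quantitative notion must therefore control the length of the windows. By \emph{linear windows of slope} $b\ge0$ we mean the intervals
\begin{equation}\label{win}
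J_t=[t,t^+],\qquad t^+=t+\sigma_0(t),\qquad\sigma_0(t)=b_0+b|t|,
\end{equation}
where $b_0>0$. For $r\in J_t$ we have $|r|\le b_0+(1+b)|t|$. Hence \eqref{BG} implies
\begin{equation}\label{Gamma}
\Gamma(t):=\max_{r,s\in J_t}\|\Phi_A(r,s)\|\le ce^{(ab+\varepsilon(1+b))|t|}.
\end{equation}

A large gain can compensate for a small output matrix. To treat arbitrary gains, we need a measure of observability that depends on $C$ only through its kernel.

\begin{definition}
A function $\xi\colon[t,t_f]\to\mathbb{R}^n$ of bounded variation is silent if $C(r)\Phi_A(r,t)\xi(r)=0$ for almost every $r\in[t,t_f]$. The observability margin is
\[
\rho(t,t_f)=\inf\{\Var\xi:\ \xi\text{ is silent on }[t,t_f],\ |\xi(t)|=1\}.
\]
\end{definition}

The constant silent functions are the unobservable states. Thus $\rho$ measures how much a trajectory must be disturbed in order to keep its output equal to zero.

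\begin{definition}
The system \eqref{sys} is robustly \textnormal{NUCO} with slope $b$ if there are linear windows of slope $b$ and a number $\nu\ge0$ such that
\[
\rho(t,t^+)\ge ce^{-\nu|t|}\qquad(t\in\mathbb{R}).
\]
It is coercively \textnormal{NUCO} with slope $b$ if, instead,
\[
M(t,t^+)\ge ce^{-2\nu|t|}I\qquad(t\in\mathbb{R}).
\]
When no slope is mentioned, we mean that the property holds for some slope.
\end{definition}

Both properties imply CO, and hence NUCO. Both persist when the slope is increased, because $\rho(t,t_f)$ and $M(t,t_f)$ are nondecreasing in $t_f$.

\begin{example}\label{E:1}
Let $A=I_2$ and $C(t)=(1,\ e^{-t^2})$. Then $M(t,t_f)>0$ whenever $t<t_f$, so the system is NUCO. The function $\xi(r)=(-e^{-r^2},1)^T$ is silent, which gives $\rho(t,t_f)\le e^{-t^2}$ for $t\ge0$. The system is not robustly NUCO.
\end{example}

\begin{example}\label{E:2}
Let $A=1$ and $C(t)=e^{-t^2}$. Silent functions vanish almost everywhere, so $\rho\equiv1$ and the system is robustly NUCO. It is not coercively NUCO, since $M(t,t_f)\le ce^{-2t^2}$ for $0\le t<t_f$.
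\end{example}

\section{Construction of observer gains in a non-uniform context}

In this section we characterize detectability by inequalities on linear windows. Given $\beta>0$, $D\ge1$ and $\nu\ge0$, they are
\begin{equation}\label{Z}
|\Phi_A(t^+,t)\xi(t^+)|\le e^{-\beta\sigma_0(t)}|\xi(t)|+De^{\nu|t|}\Var\xi,
\end{equation}
required for all $t\in\mathbb{R}$ and all silent $\xi$ on $J_t$, and
\begin{equation}\label{G}
\Phi_A^T(t^+,t)\Phi_A(t^+,t)\le e^{-2\beta\sigma_0(t)}I+D^2e^{2\nu|t|}M(t,t^+),
\end{equation}
required for all $t\in\mathbb{R}$. The second is a non-uniform analogue of the weak observability inequalities of \cite{TWX,Xu}. We need four lemmas.

\begin{lemma}\label{L:id}
For every gain, every $x\in\mathbb{R}^n$ and every silent $\xi$ on $[t,t_f]$,
\begin{align}
\Phi_A(t_f,t)x&=\Phi_E(t_f,t)x+\int_t^{t_f}\Phi_E(t_f,r)L(r)C(r)\Phi_A(r,t)x\,dr,\label{id1}\\
\Phi_A(t_f,t)\xi(t_f)&=\Phi_E(t_f,t)\xi(t)+\int_t^{t_f}\Phi_E(t_f,r)\Phi_A(r,t)\,d\xi(r).\label{id2}
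\end{align}
\end{lemma}

\begin{proof}
The function $\Psi(r)=\Phi_E(t_f,r)\Phi_A(r,t)$ is absolutely continuous, and $\dot\Psi(r)=\Phi_E(t_f,r)L(r)C(r)\Phi_A(r,t)$. Integration gives \eqref{id1}. Since $\dot\Psi\xi=0$ almost everywhere, integration by parts in the Riemann--Stieltjes integral gives \eqref{id2}.
\end{proof}

A \emph{reconstruction pair} on an interval with right endpoint $\tau$ is a pair of matrix functions $(G,H)$, with $G$ locally absolutely continuous and $H$ locally square integrable, such that
\begin{equation}\label{pair}
\dot G=-GA+HC,\qquad G(\tau)=I.
\end{equation}
Equivalently,
\begin{equation}\label{pair2}
G(r)=\Phi_A(\tau,r)-\int_r^\tau H(s)C(s)\Phi_A(s,r)\,ds.
\end{equation}
A gain produces the pairs $G(r)=\Phi_E(\tau,r)$, $H=GL$. Our task is the reverse one: to obtain a single gain from unrelated pairs, one for each $\tau$.

We first select a sparse set of terminal times. The determinant count used for this is familiar from online learning and streaming algorithms \cite{APS,WY}.

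\begin{lemma}\label{L:sample}
Assume \eqref{BG}. For each $k\in\mathbb{Z}$ there is a set $\mathcal{T}_k\subset[k,k+1)$ with at most $c(1+|k|)$ elements such that
\[
\sum_{\tau\in\mathcal{T}_k,\ \tau\le r}\Phi_A^T(\tau,r)\Phi_A(\tau,r)\ge\tfrac12I\qquad(k\le r<k+1).
\]
\end{lemma}

\begin{proof}
Put $Y(r)=\Phi_A^T(r,k)\Phi_A(r,k)$ and $\tau_0=k$. Given $\tau_0,\dots,\tau_j$, let $\Sigma_j=\sum_{i\le j}Y(\tau_i)$. The matrix $2\Sigma_j-Y(r)$ is positive definite at $r=\tau_j$. Let $\tau_{j+1}$ be the first $r\in(\tau_j,k+1)$ at which it is not, and stop if there is none.

If $\tau_{j+1}$ exists, then $\Sigma_j^{-1/2}Y(\tau_{j+1})\Sigma_j^{-1/2}$ has an eigenvalue at least $2$, so $\det\Sigma_{j+1}\ge3\det\Sigma_j$. Since $\Sigma_0=I$,
\[
3^j\le\det\Sigma_j\le\big((j+1)K_0^2e^{2a+2\varepsilon|k|}\big)^n.
\]
The procedure therefore stops after at most $c(1+|k|)$ steps. Let $\mathcal{T}_k$ consist of the selected times. If $\tau_j$ is the last of them not exceeding $r$, then $Y(r)\le2\Sigma_j$. Multiplying by $\Phi_A^T(k,r)$ on the left and by $\Phi_A(k,r)$ on the right gives the claim.
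\end{proof}

\begin{lemma}\label{L:glue}
Assume \eqref{BG}, and let $0<\beta'<\beta_1$ and $\delta_1\ge0$. Suppose that for each $\tau\in\mathbb{R}$ there is a reconstruction pair $(G_\tau,H_\tau)$ on $(-\infty,\tau]$ such that
\begin{equation}\label{hyp1}
\|G_\tau(r)\|\le ce^{-\beta_1(\tau-r)+\delta_1|r|},\qquad
\|H_\tau\|_{L^2(J\cap(-\infty,\tau])}\le c_Je^{-\beta_1\tau}
\end{equation}
for all $r\le\tau$ and all compact intervals $J$, with $c_J$ independent of $\tau$. Then some gain has exponents $(\beta',\delta_1+\varepsilon+1)$. This gain is exponentially bounded if, for some $\ell\ge0$,
\begin{equation}\label{hyp2}
\|H_\tau(r)\|\le ce^{-\beta_1(\tau-r)+\ell|r|}\qquad\text{for almost all }r\le\tau.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal{T}=\bigcup_k\mathcal{T}_k$. For $\tau\in\mathcal{T}_k$, extend the pair to $\mathbb{R}$ by setting $H_\tau(r)=0$ for $r>\tau$ and
\[
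G_\tau(r)=\Phi_A(\tau,r)\quad(\tau<r<k+1),\qquad G_\tau(r)=0\quad(r\ge k+1).
\]
The differential equation in \eqref{pair} remains valid, apart from the jump at $k+1$. Define
\[
S(r)=\sum_{\tau\in\mathcal{T}}e^{2\beta'\tau}G_\tau^T(r)G_\tau(r),\qquad
R(r)=\sum_{\tau\in\mathcal{T}}e^{2\beta'\tau}G_\tau^T(r)H_\tau(r).
\]
On $[k,k+1)$ only the terms with $\tau\ge k$ are present. The bound on the size of the sets $\mathcal{T}_k$ gives
\begin{equation}\label{count}
\sum_{\tau\in\mathcal{T},\ \tau\ge r}e^{-2(\beta_1-\beta')(\tau-r)}\le c(1+|r|).
\end{equation}
By \eqref{hyp1} and \eqref{count}, on each $[k,k+1)$ the first series converges uniformly and the second converges in $L^2$.

Put $\delta'=\delta_1+\varepsilon+1$. We have
\begin{equation}\label{Sbound}
\tfrac12e^{2\beta'(r-1)}I\le S(r)\le ce^{2\beta'r+2\delta'|r|}I.
\end{equation}
The lower bound follows from Lemma \ref{L:sample}. For the upper bound, apply \eqref{hyp1} and \eqref{count} to the terms with $\tau\ge r$, and apply \eqref{BG} to the at most $c(1+|r|)$ nonzero terms with $\tau<r$.

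Integrating term by term, we see that $S$ is absolutely continuous on each $[k,k+1)$ and satisfies
\[
\dot S=-A^TS-SA+C^TR^T+RC.
\]
We now make the substitution $L=S^{-1}R$, which is standard for linear matrix inequalities \cite{BEFB}. Then $L$ is locally square integrable and $\dot S=-E^TS-SE$. Hence $z^TSz$ is constant on each $[k,k+1)$ along solutions of \eqref{err}.

At $r=k+1$ the positive semidefinite terms indexed by $\mathcal{T}_k$ leave $S$, and the sum of the other terms is continuous. Thus $z^TSz$ is nonincreasing on $\mathbb{R}$. For $s\le t$, \eqref{Sbound} gives
\[
\tfrac12e^{2\beta'(t-1)}|z(t)|^2\le ce^{2\beta's+2\delta'|s|}|z(s)|^2,
\]
so $L$ has exponents $(\beta',\delta')$.

Finally, \eqref{hyp1}, \eqref{hyp2} and \eqref{count} give $\|R(r)\|\le c(1+|r|)e^{2\beta'r+(\delta_1+\ell)|r|}$. In that case $L$ is exponentially bounded by \eqref{Sbound}.
\end{proof}

The next lemma produces reconstruction pairs on single windows.

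\begin{lemma}\label{L:window}
Assume \eqref{BG} and one of the following conditions:
\begin{itemize}
\item[a)] \eqref{Z} holds;
\item[b)] \eqref{G} holds and $\|C(t)\|\le ce^{\gamma|t|}$, with $\gamma\ge0$.
\end{itemize}
Then for each $t$ there is a reconstruction pair $(G^t,H^t)$ on $J_t$ with
\begin{equation}\label{wbound}
\|G^t(t)\|<2\sqrt n\,e^{-\beta\sigma_0(t)},\qquad\max_{J_t}\|G^t\|<ce^{\omega_0|t|},
\end{equation}
and $t\mapsto\|H^t\|_{L^2(J_t)}$ is bounded on bounded sets. The number $\omega_0\ge0$ depends only on $a,\varepsilon,b,\nu$ and, in case \textnormal{b)}, on $\gamma$. In case \textnormal{b)}, the function $t\mapsto\|H^t\|_{L^\infty(J_t)}$ is exponentially bounded.
\end{lemma}

\begin{proof}
Fix $t$ and write $\Phi=\Phi_A(t^+,t)$, $q=e^{-\beta\sigma_0(t)}$ and $\Lambda=De^{\nu|t|}$.

\emph{Case a).} Fix a unit vector $v$. For $h\in L^2(J_t;\mathbb{R}^m)$ put
\[
p_h(r)=\Phi^Tv-\int_r^{t^+}\Phi_A^T(s,t)C^T(s)h(s)\,ds.
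\]
Consider the space of pairs $(x,p)$, with $x\in\mathbb{R}^n$ and $p\colon J_t\to\mathbb{R}^n$ continuous, normed by $\max\{|x|/q,\ \|p\|_\infty/\Lambda\}$. Let $d$ be the distance from the origin to the affine subspace formed by the pairs $(p_h(t),p_h)$. We claim that $d\le1$.

Suppose $d>0$. By the Hahn--Banach and Riesz theorems, there are $x_0\in\mathbb{R}^n$ and an $\mathbb{R}^n$-valued measure $\eta$ on $J_t$ such that
\[
q|x_0|+\Lambda|\eta|(J_t)=1,\qquad p_h^T(t)x_0+\int_{J_t}p_h^T\,d\eta=d\quad\text{for all }h.
\]
Set $\xi(t)=x_0$, and $\xi(r)=x_0+\eta([t,r])$ for $r>t$. Then $\Var\xi\le|\eta|(J_t)$, and Fubini's theorem gives
\[
d=v^T\Phi\,\xi(t^+)-\int_{J_t}h^T(s)C(s)\Phi_A(s,t)\xi(s)\,ds\qquad\text{for all }h.
\]
Hence $\xi$ is silent, and \eqref{Z} yields $d\le|\Phi\,\xi(t^+)|\le1$, as claimed.

It follows that some $h$ satisfies $|p_h(t)|<2q$ and $\|p_h\|_\infty<2\Lambda$. Choose such a function $h_i$ when $v$ is the $i$th coordinate vector. Let $H^t$ have rows $h_i^T$, and define $G^t$ by \eqref{pair2}. The rows of $G^t(r)\Phi_A(r,t)$ are the $p_{h_i}^T(r)$. Thus $\|G^t(t)\|<2\sqrt n\,q$ and $\|G^t(r)\|<2\sqrt n\,\Lambda\Gamma(t)$, and \eqref{wbound} follows from \eqref{Gamma}.

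To obtain local boundedness, extend $H^t$ by zero. The right side of \eqref{pair2} is continuous in $(\tau,r)$, and the inequalities \eqref{wbound} are strict. So the restriction of $H^t$ to $J_{t'}$ is an admissible choice for every $t'$ near $t$. By compactness, finitely many functions serve all $t\in[k,k+1)$, for each integer $k$.

\emph{Case b).} Put $V_r=q^2I+\Lambda^2M(t,r)$ and $V=V_{t^+}$. Then \eqref{G} says that $\|\Phi V^{-1/2}\|\le1$. Also $\|V^{-1/2}\|\le1/q$, and $\|V^{-1/2}V_r^{1/2}\|\le1$ for $r\in J_t$. Take
\[
H^t(s)=\Lambda^2\Phi V^{-1}\Phi_A^T(s,t)C^T(s).
\]
Formula \eqref{pair2} gives $G^t(r)=\Phi V^{-1}V_r\Phi_A(t,r)$. Therefore
\[
\|G^t(t)\|\le q,\quad\|G^t(r)\|\le\|V\|^{1/2}\Gamma(t),\quad\|H^t(s)\|\le\Lambda^2q^{-1}\Gamma(t)\|C(s)\|.
\]
Since $\|V\|\le1+\Lambda^2\Gamma(t)^2\int_{J_t}\|C\|^2$, all the assertions follow from \eqref{Gamma}.
\end{proof}

We can now characterize detectability. Taking $\beta_0=0$ in part a) below gives a necessary and sufficient condition for NUED.

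\begin{theorem}\label{T:criterion}
Suppose that the plant has non-uniform bounded growth \eqref{BG}, and let $\beta_0\ge0$.
\begin{itemize}
\item[a)] Some gain has a decay rate larger than $\beta_0$ if and only if \eqref{Z} holds for some $\beta>\beta_0$, some $D,\nu$ and some linear windows of slope $b>0$.
\item[b)] Suppose that $\|C(t)\|\le ce^{\gamma|t|}$, with $\gamma\ge0$. Some exponentially bounded gain has a decay rate larger than $\beta_0$ if and only if \eqref{G} holds for some $\beta>\beta_0$, some $D,\nu$ and some linear windows of slope $b>0$.
\end{itemize}
In both cases, for any $\beta'\in(0,\beta)$, the gain can be chosen with exponents $(\beta',b\beta+\omega)$. Here $\omega$ depends only on $a,\varepsilon,b,\nu$ and, in case \textnormal{b)}, on $\gamma$.
\end{theorem}

\begin{proof}
\emph{Necessity.} Let $L$ have exponents $(\beta_1,\delta)$ with $\beta_1>\beta_0$. Take $\beta\in(\beta_0,\beta_1)$ and
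\[
\sigma_0(t)=\frac{\ln(2K_e)+(\delta+1)|t|}{\beta_1-\beta}.
\]
Then $\|\Phi_E(t^+,t)\|\le\frac12e^{-\beta\sigma_0(t)}$. On $J_t$, the norms of $\Phi_E(t^+,\cdot)$ and $\Phi_A(\cdot,t)$ are at most an exponentially bounded function of $t$. Hence \eqref{id2} gives \eqref{Z}. If $L$ is exponentially bounded, then \eqref{id1} and the Cauchy--Schwarz inequality give, for some $\nu$,
\[
|\Phi_A(t^+,t)x|\le\tfrac12e^{-\beta\sigma_0(t)}|x|+ce^{\nu|t|}\big(x^TM(t,t^+)x\big)^{1/2}.
\]
Squaring gives \eqref{G}.

\emph{Sufficiency.} We concatenate the pairs of Lemma \ref{L:window}. For $\tau\in\mathbb{R}$ put
\[
\tau^-=\begin{cases}
(\tau-b_0)/(1+b)&\text{if }\tau\ge b_0,\\
(\tau-b_0)/(1-b)&\text{if }\tau<b_0\text{ and }b<1,\\
-\infty&\text{if }\tau<b_0\text{ and }b\ge1.
\end{cases}
\]
When $\tau^-$ is finite, $J_{\tau^-}=[\tau^-,\tau]$. Let $\kappa=1/(1-b)$ if $b<1$, and $\kappa=1$ otherwise. Every $r\in(\tau^-,\tau]$ satisfies
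\begin{equation}\label{geom}
\tau-r\le\sigma_0(r),\qquad\text{and}\qquad|\tau^-|\le\kappa(b_0+|r|)\ \text{ if $\tau^-$ is finite}.
\end{equation}
The first inequality says that $\tau\le r^+$. It holds in the first two cases because $r\mapsto r^+$ is increasing on $[\tau^-,\infty)$, and in the third because $r^+\ge b_0$ for all $r$. The second inequality follows from $0\le\tau^-\le r$ in the first case, and from $|\tau^-|\le(b_0-r)/(1-b)$ in the second.

Fix $\tau$. Put $\tau_0=\tau$, and $\tau_{j+1}=\tau_j^-$ as long as $\tau_j$ is finite. The intervals $(\tau_{j+1},\tau_j]$ have length at least $b_0$, so they cover $(-\infty,\tau]$. Let $(G_j,H_j)$ be the pair of Lemma \ref{L:window} on $[\tau_{j+1},\tau_j]$ if $\tau_{j+1}$ is finite, and the pair $(\Phi_A(\tau_j,\cdot),0)$ otherwise. By \eqref{wbound}, \eqref{BG} and \eqref{geom},
\[
\|G_j(r)\|\le ce^{\omega_1|r|},\qquad\omega_1=\max\{\kappa\omega_0,\ ab+\varepsilon\}.
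\]
Let $\Pi_0=I$ and $\Pi_{j+1}=\Pi_jG_j(\tau_{j+1})$, and define
\[
(G_\tau,H_\tau)=(\Pi_jG_j,\ \Pi_jH_j)\qquad\text{on }(\tau_{j+1},\tau_j].
\]
The function $G_\tau$ is continuous at the junctions, so this is a reconstruction pair on $(-\infty,\tau]$.

Fix $\beta_1\in(\beta',\beta)$. Since $\sigma_0(\tau_i)=\tau_{i-1}-\tau_i$, \eqref{wbound} gives
\[
\|\Pi_j\|\le e^{-\beta_1(\tau-\tau_j)}\prod_{i=1}^j2\sqrt n\,e^{-(\beta-\beta_1)\sigma_0(\tau_i)}\le ce^{-\beta_1(\tau-\tau_j)}.
\]
Indeed, as $b>0$, a factor of the product exceeds $1$ only when $\tau_i$ lies in a fixed bounded interval. The number of such indices is bounded independently of $\tau$, and each factor is at most $2\sqrt n$. Using $\tau_j-r\le\sigma_0(r)$, we obtain
\[
\|G_\tau(r)\|\le ce^{-\beta_1(\tau-r)+(b\beta_1+\omega_1)|r|}.
\]

A compact interval $J$ meets at most $|J|/b_0+2$ of the intervals $(\tau_{j+1},\tau_j]$. By \eqref{geom}, their finite endpoints lie in a bounded set depending only on $J$. The local boundedness in Lemma \ref{L:window} and the bound on $\Pi_j$ then give the second estimate in \eqref{hyp1}. In case b), the bound on $\|H^t\|_{L^\infty}$, the bound on $\Pi_j$ and \eqref{geom} also give \eqref{hyp2}. Lemma \ref{L:glue} now provides the gain, with $\omega=\omega_1+\varepsilon+1$.
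\end{proof}

\begin{remark}
The value $L(r)$ obtained above may depend on the coefficients $A$ and $C$ at times later than $r$. The resulting observer uses only past values of the input and the output.
\end{remark}

\section{Main result; from detectability to observability and back}

We first prove the reciprocal implication. Its proof compares the forward motion of the error with the backward motion of the plant, an idea that comes from \cite{IMK,TSSH} and is also used in \cite{HM2}. The arguments of \cite{HM2,TSSH} pass through the Gramian of the error system and need observability to be preserved by output feedback. Lemma \ref{L:id} involves the output of the plant itself, so that step is not needed here.

\begin{theorem}\label{T:reciprocal}
Suppose that the plant satisfies the backward estimate \eqref{BW}, and that some gain satisfies \eqref{FW} with
\begin{equation}\label{thr}
\alpha+\beta>\mu.
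\end{equation}
Put
\begin{equation}\label{slope}
b=\frac{\mu+\delta}{\alpha+\beta-\mu},\qquad\sigma_0(t)=\frac{\ln(2KK_e)}{\alpha+\beta-\mu}+b|t|.
\end{equation}
Then the following statements hold.
\begin{itemize}
\item[a)] The system \eqref{sys} is \textnormal{NUCO}, and $M(t,t+\sigma)>0$ for all $\sigma\ge\sigma_0(t)$.
\item[b)] If $\|L(t)\|\le\mathcal{L}e^{\ell|t|}$ with $\mathcal{L}>0$ and $\ell\ge0$, the system is coercively \textnormal{NUCO} with slope $b$. More precisely, with $\nu_0=\mu+\delta+\ell$,
\[
M(t,t+\sigma)\ge\frac{\beta}{2(KK_e\mathcal{L})^2}\,e^{2(\alpha-\nu_0)\sigma}e^{-2\nu_0|t|}I\qquad(\sigma\ge\sigma_0(t)).
\]
\item[c)] If \eqref{BG} holds, the system is robustly \textnormal{NUCO} with slope $b$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\sigma\ge\sigma_0(t)$ and $t_f=t+\sigma$. Since $|t_f|\le|t|+\sigma$,
\begin{equation}\label{half}
\|\Phi_A(t,t_f)\Phi_E(t_f,t)\|\le KK_ee^{-(\alpha+\beta-\mu)\sigma+(\mu+\delta)|t|}\le\tfrac12.
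\end{equation}
Multiply \eqref{id1} by $\Phi_A(t,t_f)$. By \eqref{half} and the Cauchy--Schwarz inequality,
\begin{equation}\label{key}
\tfrac14|x|^2\le\|\Phi_A(t,t_f)\|^2\Big(\int_t^{t_f}\|\Phi_E(t_f,r)L(r)\|^2dr\Big)\,x^TM(t,t_f)x.
\end{equation}
Thus $M(t,t_f)>0$, and Proposition \ref{P:CO} gives a).

In case b), the integral in \eqref{key} is at most $(2\beta)^{-1}K_e^2\mathcal{L}^2e^{2(\delta+\ell)(|t|+\sigma)}$. Also $\|\Phi_A(t,t_f)\|\le Ke^{-\alpha\sigma+\mu(|t|+\sigma)}$. Substitution gives the stated bound.

For c), take $t_f=t^+$ and multiply \eqref{id2} by $\Phi_A(t,t^+)$. By \eqref{half}, every silent $\xi$ on $J_t$ satisfies
\[
|\xi(t^+)|\le\tfrac12|\xi(t)|+K_e\Gamma(t)^2e^{\delta(|t|+\sigma_0(t))}\Var\xi.
\]
Since $|\xi(t)|\le|\xi(t^+)|+\Var\xi$, \eqref{Gamma} gives $|\xi(t)|\le ce^{\nu|t|}\Var\xi$ for some $\nu$. This is the required bound on $\rho(t,t^+)$.
\end{proof}

\begin{remark}
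If $\alpha\ge\mu$, then \eqref{thr} holds automatically. So part a) gives the conclusion of \cite[Theorem 9]{HM2} from NUED and backward stability with $\alpha\ge\mu$ alone. When $\mu=\delta=\ell=0$, part b) gives a uniform lower bound on windows of fixed length, which recovers the necessity half of \cite[Proposition 9]{TSSH}.
\end{remark}

Parts b) and c) have converses, and the slope of the windows can be recovered from the exponents of the gains.

\begin{theorem}\label{T:equiv}
Suppose that the plant satisfies \eqref{BG} and \eqref{BW}. The following statements are equivalent:
\begin{itemize}
\item[i)] Some gain has a decay rate $\beta>\max\{0,\mu-\alpha\}$.
\item[ii)] The system \eqref{sys} is robustly \textnormal{NUCO}.
\item[iii)] For every $\beta>0$, some gain has decay rate $\beta$.
\end{itemize}
In particular, if $\alpha\ge\mu$, the system is \textnormal{NUED} if and only if it is robustly \textnormal{NUCO}.

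When these statements hold, let $b_*$ be the infimum of the slopes in \textnormal{ii)}, and let $\delta_*(\beta)$ be the infimum of the $\delta$ for which some gain has exponents $(\beta,\delta)$. Then
\begin{equation}\label{formula}
b_*=\lim_{\beta\to\infty}\frac{\delta_*(\beta)}{\beta}.
\end{equation}

If $C$ is exponentially bounded, the whole theorem remains true with ``gain'' replaced by ``exponentially bounded gain'' and ``robustly'' by ``coercively''.
\end{theorem}

\begin{proof}
The implication iii) $\Rightarrow$ i) is immediate, and i) $\Rightarrow$ ii) is Theorem \ref{T:reciprocal} c).

Assume ii), and fix $b>b_*$, so that $b>0$. On suitable windows of slope $b$, every silent $\xi$ satisfies $|\xi(t)|\le ce^{\nu|t|}\Var\xi$. Hence
\[
|\Phi_A(t^+,t)\xi(t^+)|\le\Gamma(t)\big(ce^{\nu|t|}+1\big)\Var\xi.
\]
By \eqref{Gamma}, inequality \eqref{Z} holds for every $\beta$, with windows and constants independent of $\beta$. Apply Theorem \ref{T:criterion} with $\beta+1$ in place of $\beta$. It gives a gain with exponents $(\beta,\ b(\beta+1)+\omega)$, where $\omega$ is independent of $\beta$. This proves iii). It also proves $\limsup_{\beta\to\infty}\delta_*(\beta)/\beta\le b$ for every $b>b_*$.

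On the other hand, Theorem \ref{T:reciprocal} c) and \eqref{slope} give
\[
\delta_*(\beta)\ge b_*(\alpha+\beta-\mu)-\mu\qquad\text{whenever }\alpha+\beta>\mu.
\]
Thus $\liminf_{\beta\to\infty}\delta_*(\beta)/\beta\ge b_*$, and \eqref{formula} follows.

For the last assertion, use Theorem \ref{T:reciprocal} b) in place of c). If the system is coercively NUCO, then
\[
\Phi_A^T(t^+,t)\Phi_A(t^+,t)\le c\,\Gamma(t)^2e^{2\nu|t|}M(t,t^+).
\]
So \eqref{G} holds for every $\beta$ with the same windows and constants, and Theorem \ref{T:criterion} b) completes the argument as before.
\end{proof}

\begin{figure}[ht]
\[
\begin{array}{ccccc}
\begin{array}{c}\text{NUED with an exponentially}\\ \text{bounded gain}\end{array}&\Longrightarrow&\text{NUED}&&\\[2mm]
\Updownarrow&&\Updownarrow&&\\[1mm]
\text{coercively NUCO}&\Longrightarrow&\text{robustly NUCO}&\Longrightarrow&\text{NUCO}
\end{array}
\]
\caption{The relations given by Theorem \ref{T:equiv} when \eqref{BG} and \eqref{BW} hold, $\alpha\ge\mu$ and $C$ is exponentially bounded. By Examples \ref{E:1} and \ref{E:2}, no horizontal arrow can be reversed.}
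\end{figure}

\begin{remark}
By Theorem \ref{T:equiv}, the system of Example \ref{E:1} is not NUED, although it is NUCO and has bounded coefficients. A passage from observability to detectability, such as the one studied in \cite{HM1}, therefore needs more than Definition \ref{D:NUCO} and bounded growth.

Formula \eqref{formula} also bears on the requirement $\delta<\beta$ imposed in \cite{HMR}. It can be met for all large $\beta$ if $b_*<1$, and it fails for all large $\beta$ if $b_*>1$.
\end{remark}

We next show that the threshold \eqref{thr} and the slope \eqref{slope} cannot be improved, even for scalar systems with bounded coefficients and constant gains.

\begin{proposition}\label{P:sharp}
Let $\alpha,\beta>0$.
\begin{itemize}
\item[a)] If $\mu=\alpha+\beta$, there is a scalar system with bounded coefficients that satisfies \eqref{BW}, has a constant gain with decay rate $\beta$, and is not \textnormal{NUCO}.
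\item[b)] Let $0\le\mu<\alpha+\beta$, $\delta\ge0$ and $\mu+\delta>0$, and let $b$ be given by \eqref{slope}. There is a scalar system with bounded coefficients that satisfies \eqref{BW}, has a constant gain with exponents $(\beta,\delta)$, and has $M(t,t+bt)=0$ for arbitrarily large $t$.
\end{itemize}
\end{proposition}

\begin{proof}
a) Take $C=L=0$, $A(t)=\alpha$ for $t<0$, and $A(t)=-\beta$ for $t\ge0$. For $s\le t$ we have $\int_s^t(\alpha-A)\le\mu|t|$ and $\int_s^t(A+\beta)\le\mu|s|$. These inequalities are \eqref{BW} and \eqref{FW} with $K=K_e=1$ and $\delta=\mu$, while $M\equiv0$.

b) Put $\lambda=1+b$, $h=\lambda(\mu+\delta)/b$ and $Z=\bigcup_{k\ge0}[\lambda^{2k},\lambda^{2k+1}]$. Take $L=\alpha+\beta+2h$ and
\[
(A,C)=(\delta/b-\beta,\ 0)\ \text{ on }Z,\qquad(A,C)=(\alpha+h,\ 1)\ \text{ off }Z.
\]
Then $M(t,t+bt)=0$ for $t=\lambda^{2k}$. On $Z$ we have $E+\beta=\delta/b$ and $\alpha-A=\lambda\mu/b$. Off $Z$ both functions equal $-h$. It suffices to prove that, for $s\le t$,
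\[
\int_s^t(E+\beta)\le\delta|s|,\qquad\int_s^t(\alpha-A)\le\mu|t|.
\]
Consider the components $[p,\lambda p]$ of $Z$ that meet $[s,t]$.

Each contributes at most $\delta p$ to the first integral. If $s\le p/\lambda$, this is cancelled by the gap $(p/\lambda,p)$, which contributes $-(\mu+\delta)p$. At most one of these components has $s>p/\lambda$. If $s\ge p$, it contributes at most $\delta s$. If $s<p$, it contributes, together with $(s,p)$, at most $\delta p-h(p-s)\le\delta s$.

In the second integral, each component but the last contributes at most $\lambda\mu p$. This is cancelled by the following gap, which contributes $-\lambda^2(\mu+\delta)p$. With $t'=\min\{t,\lambda p\}$, the last component contributes at most $(\lambda\mu/b)(t'-p)\le\mu t'\le\mu t$.
\end{proof}

Theorem \ref{T:criterion} also tells us which plants with bounded growth satisfy the reciprocal implication for every output matrix.

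\begin{corollary}
Assume \eqref{BG}. Then \textnormal{NUED} implies \textnormal{NUCO} for every output matrix $C$, with any number of rows, if and only if no nonzero solution of the plant decays exponentially as $t\to+\infty$.
\end{corollary}

\begin{proof}
Suppose that the system is NUED but not NUCO. By Proposition \ref{P:CO}, there is $t$ for which all the matrices $M(t,t_f)$ are singular. Their kernels decrease with $t_f$, so they share a nonzero vector. The solution starting from it has zero output almost everywhere on $[t,\infty)$. It therefore solves \eqref{err} there and decays exponentially.

Conversely, let $x$ be a nonzero solution with $|x(t)|\le ce^{-2\beta t}$ for $t\ge0$, where $\beta>0$. Take $C=I-xx^T/|x|^2$. Since $Cx=0$, the system is not NUCO. By \eqref{BG}, $|x(t)|\ge ce^{-(a+\varepsilon)|t|}$. On windows of slope $b\ge1$ we have $t^+>0$, and so
\[
q(t):=\frac{|x(t^+)|}{|x(t)|}\le ce^{-2\beta\sigma_0(t)+(2\beta+a+\varepsilon)|t|}.
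\]
Here $c$ is independent of the windows, so $q(t)\le e^{-\beta\sigma_0(t)}$ if $b_0$ and $b$ are large. If $\xi$ is silent on $J_t$, then $\xi(r)$ is a multiple of $x(t)$ for some $r\in J_t$. Hence
\[
|\Phi_A(t^+,t)\xi(t^+)|\le q(t)|\xi(r)|+\Gamma(t)\Var\xi\le q(t)|\xi(t)|+(1+\Gamma(t))\Var\xi.
\]
This gives \eqref{Z}, and the system is NUED by Theorem \ref{T:criterion}.
\end{proof}

\begin{remark}
For bounded systems with an exponential dichotomy, uniform detectability is equivalent to uniform complete observability of the unstable part \cite[Theorem 6]{TSSH}. Theorem \ref{T:criterion} admits no such reduction. For $A=\operatorname{diag}(1,-1)$ and $C(t)=(e^{-2|t|},\ 1)$, the unstable part is robustly and coercively NUCO with slope $0$. Yet the unbounded solution $(e^t,-e^{-t})^T$ has zero output for $t\ge0$, so the system is not NUED.
\end{remark}

\section{The dual problem; controllability and stabilizability}

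The controllability Gramian
\[
W(t,t_f)=\int_t^{t_f}\Phi_A(t,r)B(r)B^T(r)\Phi_A^T(t,r)\,dr
\]
is the Gramian $M$ of the adjoint pair $(-A^T,B^T)$. The system \eqref{sys} is non-uniformly completely controllable (NUCC) when this pair is NUCO, and we call it \emph{coercively NUCC with slope $b$} when this pair is coercively NUCO with slope $b$. A feedback $u=-F(t)x$ has exponents $(\beta,\delta)$ if \eqref{FW} holds with $E=A-BF$.

Reversing time moves the non-uniform factor in \eqref{FW} from the initial to the final time, and moving it back costs $\delta$ in the decay rate. For this reason we give direct proofs.

\subsection{From stabilizability to controllability}

The following result strengthens \cite[Theorem 12]{HM2} in the way that Theorem \ref{T:reciprocal} strengthens \cite[Theorem 9]{HM2}.

\begin{theorem}\label{T:dual1}
Suppose that the plant satisfies \eqref{BW} and that a feedback $F$ has exponents $(\beta,\delta)$ with $\alpha+\beta>\mu$. Then \eqref{sys} is \textnormal{NUCC}. If $F$ is exponentially bounded, then \eqref{sys} is coercively \textnormal{NUCC} with the slope \eqref{slope}.
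\end{theorem}

\begin{proof}
Use the windows \eqref{slope}. Integrating the derivative of $r\mapsto\Phi_A(t,r)\Phi_E(r,t)$ gives
\[
I=\Phi_A(t,t^+)\Phi_E(t^+,t)+\int_{J_t}\Phi_A(t,r)B(r)F(r)\Phi_E(r,t)\,dr.
\]
Multiply by $v^T$ on the left. By \eqref{half} and the Cauchy--Schwarz inequality,
\[
\tfrac14|v|^2\le v^TW(t,t^+)v\int_{J_t}\|F(r)\Phi_E(r,t)\|^2dr.
\]
Thus $W(t,t^+)>0$, and Proposition \ref{P:CO} applies to the adjoint pair. If $F$ is exponentially bounded, so is the last integral as a function of $t$.
\end{proof}

\subsection{From controllability to stabilizability}

\begin{theorem}\label{T:dual2}
Suppose that \eqref{BG} holds, that $B$ is exponentially bounded, and that \eqref{sys} is coercively \textnormal{NUCC} with slope $b$. Then there is $\omega\ge0$ such that, for every $\beta>0$, some exponentially bounded feedback has exponents $(\beta,b\beta+\omega)$.
\end{theorem}

\begin{proof}
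For $k\in\mathbb{Z}$ and $r\in J_k$, put
\begin{align*}
X_k(r)&=\Phi_A(r,k)\big[I-W(k,r)W(k,k^+)^{-1}\big],\\
U_k(r)&=B^T(r)\Phi_A^T(k,r)W(k,k^+)^{-1}.
\end{align*}
Set $(X_k,U_k)=(\Phi_A(\cdot,k),0)$ on $[k-1,k)$, and let both functions vanish outside $[k-1,k^+]$. Since $X_k(k)=I$ and $X_k(k^+)=0$, we have $\dot X_k=AX_k-BU_k$, apart from one jump at $k-1$. The hypotheses give $\|X_k(r)\|+\|U_k(r)\|\le ce^{\omega_0|k|}$ for some $\omega_0\ge0$.

Put $w_k=e^{-2\beta k^+-2(\omega_0+1)|k|}$ and
\[
P=\sum_{k\in\mathbb{Z}}w_kX_kX_k^T,\qquad Q=\sum_{k\in\mathbb{Z}}w_kU_kX_k^T.
\]
The $k$th terms vanish for $r>k^+$, so their norms are at most $ce^{-2\beta r-2|k|}$. Both series therefore converge locally uniformly, and $\|P(r)\|+\|Q(r)\|\le ce^{-2\beta r}$. For $r\in[k-1,k)$, the $k$th term alone gives
\[
P(r)\ge w_k\|\Phi_A(k,r)\|^{-2}I\ge ce^{-2\beta r-2(b\beta+\omega)|r|}I,\qquad\omega=\omega_0+1+\varepsilon.
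\]
Hence $F=QP^{-1}$ is exponentially bounded.

With $E=A-BF$, termwise integration gives $\dot P=EP+PE^T$ between consecutive integers. At each integer, $P$ gains a positive semidefinite term. It follows that $x^TP^{-1}x$ is nonincreasing along solutions of $\dot x=Ex$. For $s\le t$ we conclude that
\[
|x(t)|^2\le\|P(t)\|\,\|P(s)^{-1}\|\,|x(s)|^2\le ce^{-2\beta(t-s)+2(b\beta+\omega)|s|}|x(s)|^2.\qedhere
\]
\end{proof}

\begin{corollary}
Suppose that the plant satisfies \eqref{BG} and \eqref{BW}, and that $B$ is exponentially bounded. Then the equivalences of Theorem \ref{T:equiv} and formula \eqref{formula} hold with ``gain'' replaced by ``exponentially bounded feedback'' and ``robustly \textnormal{NUCO}'' by ``coercively \textnormal{NUCC}''.
\end{corollary}

\begin{proof}
Theorem \ref{T:dual1} gives i) $\Rightarrow$ ii) and $\delta_*(\beta)\ge b_*(\alpha+\beta-\mu)-\mu$ for $\alpha+\beta>\mu$. Theorem \ref{T:dual2} gives ii) $\Rightarrow$ iii) and $\limsup_{\beta\to\infty}\delta_*(\beta)/\beta\le b$ for every $b>b_*$. The implication iii) $\Rightarrow$ i) is immediate.
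\end{proof}

\end{document}
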